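# The Price of Smoothing the Optimal Transport Prior in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-discrete Optimal Transport (OT) map sends the Gaussian prior of a Diffusion Model (DM) exactly onto $N$ noised training points in $\mathbb R^n$. To obtain new samples, Wang et al. (2024) replace the maximum in its Brenier potential by a log-sum-exp at temperature $\tau$, keeping the heights that were fitted before smoothing. We determine how much prior error this brings back. For data in the unit ball, the worst squared Wasserstein error is, up to universal constants,

$$\min\Big\{1,\ \tau\sqrt{\min\{n,\log N\}}\,\min\{\log N,\ n\log(e+1/\tau)\}\Big\}$$

for all $n,N\ge2$ and $\tau>0$. Refitting the heights removes the last factor, and is then optimal in the worst case among all generators with the same Lipschitz bound. For high-dimensional data carrying forward noise of level $\sigma$, we find a sharp threshold $\tau_c=\sigma\sqrt{n/(2\log N)}$. Below it, whatever the clean data, no training point receives more than a constant multiple of its share. Above it, a vanishing fraction of near-duplicates can collapse the whole prior to a point.

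## 1. Introduction

A DM starts its reverse process from a Gaussian, although its forward process usually stops at a different distribution. Wang et al. (2024) close this gap with the semi-discrete OT map from the Gaussian to the noised training set. Measured against that set, the prior error is zero. However, the map takes only $N$ values, so they smooth its potential with a coefficient $\tau$. Their experiments show that the prior error grows with $\tau$, and they choose $\tau$ empirically.

This raises a question: *how much prior error does smoothing create, and how does the answer depend on the diffusion time?*

Existing estimates do not settle it. The bounds of Wang et al. give a squared error of order $\tau\log N$, with a constant that depends on the dimension, a truncation domain and the data. The theory of entropic OT gives order $\tau$ for a fixed target, but it concerns heights fitted *after* smoothing. We show that this distinction changes the answer. Our contributions are the following.

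- We find the worst-case error of the smoothed map jointly in $n$, $N$ and $\tau$ (Theorem 3.2). Until it saturates, it is of order $\tau(\log N)^{3/2}$ in high dimension, and of order $\tau\log(1/\tau)$ in fixed dimension with unrestricted $N$.

- We separate the error forced by continuity from the error caused by keeping the old heights (Theorem 3.1 and Remark 3.3). In high dimension the latter is larger by a factor $\log N$.

- We prove that forward noise protects the old heights exactly up to the temperature $\tau_c$ (Theorem 3.4).

All proofs are in Appendices A–D.

## 2. Preliminaries and Related Works

### 2.1. Semi-Discrete Optimal Transport and Its Smoothing

Let $\gamma=\mathcal N(0,I_n)$ and $Z\sim\gamma$. Unless stated otherwise, $\mathbb E$ and $\mathbb P$ refer to $Z$. The letters $c,C$ denote positive universal constants.

A dataset $\mathcal X=(x_1,\dots,x_N)$, with $N\ge2$, has empirical law $p_{\mathcal X}=\frac1N\sum_i\delta_{x_i}$. Given heights $h\in\mathbb R^N$, put

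$$\ell_i(z)=\langle z,x_i\rangle+h_i,\qquad u=\max_i\ell_i,\qquad M=\nabla u .$$

The *cell* of $x_i$ is $\{\ell_i=u\}$. The heights are **exact** if $M_\#\gamma=p_{\mathcal X}$ and equal points have equal heights. By Brenier (1991), exact heights exist and are unique up to a common additive constant. They satisfy $h_i=-u^*(x_i)$, where $u^*$ is the Legendre transform. We allow repeated points for convenience; Lemma A.2 shows that this does not affect the worst case.

The smoothed potential, weights and map are

$$\widetilde u=\tau\log\Big(\frac1N\sum_i e^{\ell_i/\tau}\Big),\qquad \pi_i=\frac{e^{\ell_i/\tau}}{\sum_j e^{\ell_j/\tau}},\qquad M_\tau=\nabla\widetilde u=\sum_i\pi_ix_i .$$

We write $\pi_*=\max_i\pi_i$. The **squared prior error** is

$$\mathcal P=\mathcal W_2^2\big((M_\tau)_\#\gamma,\ p_{\mathcal X}\big),$$

where $\mathcal W_2^2$ is the optimal transport cost for $|x-y|^2$. With exact heights, $\mathcal P\le\mathbb E|M_\tau-M|^2$.

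Multiplying the points, heights and $\tau$ by $R$ leaves the weights unchanged and multiplies $\mathcal P$ by $R^2$. Results for the unit ball therefore cover every radius.

### 2.2. Diffusion Models and Noised Data

At time $T$, a variance-preserving forward process turns clean points $y_i$ into

$$x_i=\alpha y_i+\sigma\xi_i,\qquad \alpha^2+\sigma^2=1,\tag{1}$$

where the $\xi_i$ are independent standard Gaussian vectors and $\sigma=\sigma_T$ increases with $T$. These are the targets of the OT map. When using (1) we assume $|y_i|\le\sqrt n$, which holds for pixel values in $[-1,1]$.

### 2.3. Related Works

**Semi-Discrete Entropic OT.** Altschuler et al. (2022) and Delalande (2022) study entropic costs and potentials as $\tau\to0$. Pooladian et al. (2023) prove that the squared distance between the entropic and unregularized maps is of order $\tau$, with constants depending on the target. Gonzalez and Mena (2026) obtain statistical rates between discrete and sub-Gaussian measures. These works use the entropic heights. The closest estimate for exact heights is Theorem 3.4 of Wang et al. (2024), combined with $\|u-\widetilde u\|_\infty\le\tau\log N$. Controlling gradients of convex functions through their values is a familiar step in OT stability (Mérigot et al., 2020), and our upper bound starts from a Gaussian version of it.

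**Lipschitz Generators.** Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023) use Gaussian isoperimetry to show that Lipschitz generators must put mass between separated modes. The lower bound in Theorem 3.1 is a Wasserstein form of their argument.

**Random Energy Models.** The weights $\pi_i$ form a Gibbs measure with Gaussian energies, and $\tau_c$ is the freezing temperature of Derrida's (1981) model for the noise alone. That model has been applied to associative memories (Lucibello and Mézard, 2024) and to empirical scores (Biroli et al., 2024). In our setting the clean data are arbitrary, and the heights are determined implicitly by the data and the noise. The variance identity in Lemma A.1 is standard in spin glass theory, as is the combination of a second moment bound with concentration (Talagrand, 2011). The weighted integration by parts in Appendix D is in the spirit of Ghirlanda and Guerra (1998).

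## 3. Prior Error of the Smoothed Eliminator

### 3.1. Methodology

Smoothing blurs the boundaries between cells. It also favors crowded regions: $Q$ nearly coincident points act like one point whose height has been raised by $\tau\log Q$.

To separate these effects, we compare exact heights with **refitted** heights, defined by $\mathbb E\pi_i=1/N$ for all $i$. These are the entropic dual variables (Genevay et al., 2016). They maximize the smooth concave function

$$h\longmapsto\frac1N\sum_ih_i-\mathbb E\widetilde u .$$

A maximizer exists because this function is invariant under common shifts and is at most $\frac1N\sum_ih_i-\max_ih_i+\tau\log N$. In Algorithm 1 of Wang et al., refitting amounts to replacing the Monte Carlo cell frequencies by averages of the weights $\pi_i$.

### 3.2. Theoretical Analysis

Set

$$m=\min\{n,\ 2\log N\},\qquad \Lambda=\min\{\log N,\ n\log(e+1/\tau)\}.$$

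**The Cost of Continuity.** For data in the unit ball and any heights, $M_\tau$ is $1/\tau$-Lipschitz. We first record what is achievable under this constraint.

**Theorem 3.1** (Proof in Appendix B). *For every dataset in the unit ball, refitted heights give $\mathcal P\le\tau\sqrt m$. Conversely, for every $n\ge1$ and $N\ge2$ there is a dataset in the unit ball such that every $1/\tau$-Lipschitz map $\mathcal G:\mathbb R^n\to\mathbb R^n$ satisfies*

$$\mathcal W_2^2(\mathcal G_\#\gamma,p_{\mathcal X})\ge c\min\{1,\tau\sqrt m\}.$$

**The Cost of Keeping the Heights.** Our first main result treats the construction of Wang et al.

**Theorem 3.2** (Proof in Appendix C). *Let $n,N\ge2$ and $\tau>0$. With exact heights, and with suprema over datasets of $N$ points in the unit ball of $\mathbb R^n$,*

$$c\min\{1,\tau\sqrt m\,\Lambda\}\ \le\ \sup_{\mathcal X}\mathcal P\ \le\ \sup_{\mathcal X}\mathbb E|M_\tau-M|^2\ \le\ C\min\{1,\tau\sqrt m\,\Lambda\}.\tag{2}$$

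*Moreover, for every such dataset and arbitrary heights,*

$$\mathbb E|M_\tau-M|^2\le3\tau\sqrt m\,\log N.\tag{3}$$

**Remark 3.3.** Until the error saturates, keeping the exact heights costs a factor of order $\Lambda$ in the worst case. Table 1 lists the three regimes. In particular, for exact heights no bound of order $\tau$ holds uniformly in $N$, even in the plane.

*Table 1. Worst-case order of $\mathcal P$ in the unit ball. Every entry is capped at 1.*

| Regime | Exact heights | Refitted heights |
|---|---|---|
| $\log N\le n$ | $\tau(\log N)^{3/2}$ | $\tau\sqrt{\log N}$ |
| $n\le\log N\le n\log(e+1/\tau)$ | $\tau\sqrt n\,\log N$ | $\tau\sqrt n$ |
| $\log N\ge n\log(e+1/\tau)$ | $\tau n^{3/2}\log(e+1/\tau)$ | $\tau\sqrt n$ |

### 3.3. Applied to Noised Training Data

The lower bound in Theorem 3.2 uses tight clusters, which forward noise spreads out. Our second main result determines when the noise is sufficient. Define

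$$\tau_c=\sigma\sqrt{\frac{n}{2\log N}} .$$

**Theorem 3.4** (Proof in Appendix D). *Fix $\sigma\in(0,1)$ and $\theta>0$. Let $N\to\infty$ with $n/\log N\to\infty$, and take $\tau=\theta\tau_c$. Form the data by (1) and use exact heights. The following statements hold on an event, determined by the forward noise, whose probability tends to one.*

*(i) If $\theta<1$, then for any sequence of clean datasets,*

$$\max_i N\,\mathbb E\pi_i\le\frac{1+o(1)}{1-\theta},\qquad \mathbb E\frac1{\pi_*}\le\frac{1+o(1)}{1-\theta},\qquad \frac{\mathcal P}n\le\frac{3\theta\sigma+o(1)}{1-\theta}.$$

*(ii) Let $\theta>1$. Suppose there is an index set $\mathcal S$ of size $\lceil N/\log N\rceil$ such that, uniformly in $i,j$,*

$$\langle y_i,y_j\rangle/n=\mathbf 1\{i=j\notin\mathcal S\}+o(1).$$

*Then*

$$\mathbb E\pi_*\to0,\qquad \frac{\mathbb E|M_\tau|^2}n\to0,\qquad \frac{\mathcal P}n\to1 .$$

*If also $\theta<1/\sigma$, then $\mathbb E\sum_{i\in\mathcal S}\pi_i\to1$.*

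Datasets as in (ii) exist: take $y_i=0$ on $\mathcal S$ and independent random sign vectors elsewhere.

**Remark 3.5.** The constant in $\tau_c$ is sharp at every noise level. For $\theta<1$, any $o(N)$ points receive total expected weight $o(1)$. For $\theta$ just above $1$, such a set can receive almost all of it.

Refitted heights give $\mathcal P/n\le\theta\sigma+o(1)$ for every $\theta$, by Theorem 3.1. Below the threshold, exact heights match this guarantee up to the factor $3/(1-\theta)$. Above it, they can give $\mathcal P/n\to1$ however small $\sigma$ is.

**Remark 3.6.** The same threshold limits mixing. By Jensen's inequality, (i) gives $\mathbb E\pi_*\ge1-\theta-o(1)$. Hence the probability that two training points both have weight at least $\lambda$ is at most $(\theta+o(1))/\lambda$. For $\tau\ll\tau_c$, the smoothed map mostly returns near-copies of the noised training points.

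### 3.4. Extended Discussion

For $n=3072$ and $N=50{,}000$, we have $\tau_c\approx11.9\,\sigma$. At $\sigma=0.17$, roughly step 50 of the usual linear schedule, the choice $\tau=0.02$ of Wang et al. corresponds to $\theta\approx0.01$. This suggests that most of the diversity at that setting comes from the subsequent reverse process. The comparison is only indicative, since Theorem 3.4 is asymptotic and depends on the scaling in (1).

Our errors are measured against the noised training set, as in Lemma 3.5 of Wang et al. They do not measure distance to the population law. We have not optimized the constants in (2), and we make no claim at $\theta=1$.

## 4. Conclusion

For data in the unit ball, smoothing the OT prior costs order $\tau\sqrt m$ in worst-case squared error when the heights are refitted, and order $\tau\sqrt m\,\Lambda$ when they are kept. On high-dimensional noised data, keeping them loses only a constant factor in this guarantee when $\tau$ is a fixed fraction of $\sigma_T\sqrt{n/(2\log N)}$. Beyond that value the prior can collapse, so the smoothing coefficient should be chosen together with the diffusion time.

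## Appendix A. Tools

We write $\gamma$ for the standard Gaussian measure in any dimension, $\Phi$ for the normal distribution function, and $A^r$ for the open $r$-neighborhood of a set $A$. Put $Z_\psi=Z\cos\psi+\bar Z\sin\psi$, where $\bar Z$ is an independent copy of $Z$.

We use four classical facts. See Boucheron et al. (2013) for concentration and isoperimetry, and Nelson (1973) for hypercontractivity.

- **Integration by parts.** For a bounded Lipschitz vector field $F$, $\mathbb E\operatorname{div}F=\mathbb E\langle Z,F\rangle$.
- **Concentration.** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f\le L^2$, $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$, and $\mathbb P(f-\mathbb Ef\ge t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.
- **Isoperimetry.** $\gamma(A^r)\ge\Phi(\Phi^{-1}(\gamma(A))+r)$.
- **Hypercontractivity.** For $0\le\psi\le\pi/2$, $\mathbb P(Z\in A,\,Z_\psi\in A)\le\gamma(A)^{2/(1+\cos\psi)}$.

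**Lemma A.1.** *Let $|x_i|\le R$ and let the heights be arbitrary. Define*

$$V=\sum_i\pi_i|x_i-M_\tau|^2=\frac12\sum_{i,j}\pi_i\pi_j|x_i-x_j|^2,\qquad \omega=\mathbb E\max_i\langle Z,x_i\rangle .$$

*Then $V\le R^2$, the map $M_\tau$ is $R^2/\tau$-Lipschitz, and*

$$\mathbb EV=\tau\,\mathbb E\langle Z,M_\tau\rangle\le\tau\omega\le\tau R\sqrt m.\tag{4}$$

*If the points have mutual distances at least $\delta$, and $\operatorname{gap}$ is the difference between the two largest $\ell_i$, then*

$$\mathbb E(1-\pi_*)\le\frac{2\tau\omega}{\delta^2},\qquad \mathbb P(\operatorname{gap}\le t)\le\frac{8t\omega}{\delta^2}\quad(t>0).\tag{5}$$

*Proof.* The matrix $\tau\nabla M_\tau$ is the covariance of the points under the weights $\pi_i$, and its trace is $V\le R^2$. This gives the Lipschitz bound. Integration by parts gives the identity in (4). We have $\omega\le R\,\mathbb E|Z|\le R\sqrt n$, and the usual bound for Gaussian maxima gives $\omega\le R\sqrt{2\log N}$.

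For separated points, $1-\pi_*\le1-\sum_i\pi_i^2\le2V/\delta^2$. For the last claim take $\tau=t$, and observe that $\operatorname{gap}\le t$ forces $1-\pi_*\ge1/(1+e)>1/4$. ∎

**Lemma A.2.** *With exact heights and fixed $\tau$, both $\mathcal P$ and $\mathbb E|M_\tau-M|^2$ are continuous functions of the dataset in the unit ball. Hence the suprema in (2) may be restricted to distinct points.*

*Proof.* Normalize $\max_ih_i=0$. Each cell has mass at least $1/N$, so it meets a fixed closed ball whose complement has smaller mass. This bounds the heights uniformly.

Along a convergent sequence of datasets, take any limit point of the heights. The convex potentials converge locally uniformly, so their gradients converge almost everywhere. The limiting gradient therefore transports $\gamma$ to the limiting empirical law. Each limiting $\ell_i$ touches the limiting potential in the fixed ball, so equal points have equal heights. The limiting heights are thus exact. Uniqueness and dominated convergence finish the proof. ∎

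## Appendix B. Proof of Theorem 3.1

Given $Z$, draw an index $I$ with probabilities $\pi_i(Z)$. With refitted heights, $x_I\sim p_{\mathcal X}$. Hence $\mathcal P\le\mathbb E|x_I-M_\tau|^2=\mathbb EV\le\tau\sqrt m$.

For the converse, let $K=\min\{N,2^n\}$, so that $\log K\ge m/2$. By a volume argument, the unit ball contains points $b_1,\dots,b_K$ at mutual distances at least $1/2$. Distribute the $N$ data points among them as evenly as possible. Each site has mass at most $\bar p=\min\{2/K,2/3\}$.

Couple $\mathcal G(Z)$ optimally with $X\sim p_{\mathcal X}$, and let $\epsilon$ be the cost. Put

$$A_k=\{z:|\mathcal G(z)-b_k|<1/8\},\qquad p_k=\mathbb P(X=b_k,\ Z\in A_k).$$

Then $p_k\le\min\{\bar p,\gamma(A_k)\}$, and Markov's inequality gives $\sum_kp_k\ge1-64\epsilon$. The neighborhoods $A_k^{\tau/8}$ are disjoint.

The Gaussian isoperimetric profile satisfies $\Phi'(\Phi^{-1}(t))\ge ct\sqrt{\log(1/t)}$ for $0<t\le5/6$. It is therefore at least $ct\sqrt{\log K}$ for $t\le5\bar p/4$. Thus $r\mapsto\Phi(\Phi^{-1}(p_k)+r)$ grows at rate at least $cp_k\sqrt m$ until it reaches $5p_k/4$. By isoperimetry,

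$$\gamma(A_k^{\tau/8})\ge(1+\kappa)p_k,\qquad \kappa=c\min\{1,\tau\sqrt m\}\le1 .$$

Summing over $k$ gives $1\ge(1+\kappa)(1-64\epsilon)$, so $\epsilon\ge\kappa/128$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1. Upper Bounds

Let $g=(u-\widetilde u)/\tau$. Then $0\le g\le\log N$ and $\tau\nabla g=M-M_\tau$. For every $s>0$, integration by parts gives

$$\mathbb E\langle\nabla g,M_s\rangle=\mathbb E\big[g\,(\langle Z,M_s\rangle-\operatorname{div}M_s)\big].$$

Since $\operatorname{div}M_s\ge0$, letting $s\to0$ yields $\mathbb E\langle\nabla g,M\rangle\le\mathbb E[g\langle Z,M\rangle]$. Subtract the identity at $s=\tau$ and multiply by $\tau$:

$$\mathbb E|M-M_\tau|^2\le\mathbb E\big[g\,(V+\tau W)\big],\qquad W=\max_{i,j}\langle Z,x_i-x_j\rangle.\tag{6}$$

As $\mathbb EW=2\omega$, inequality (3) follows from (4).

The left side of (6) is also at most $4$. For the upper bound in (2), it therefore remains to treat $m=n$ and $\tau\le1$, and to prove the bound $C\tau n^{3/2}\log(e+1/\tau)$. Here we use exactness of the heights.

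Partition the unit ball into $K\le(1+4/\tau)^n$ sets of diameter at most $\tau$. Their preimages under $M$ partition $\mathbb R^n$ up to a null set. Let $A(z)$ be the part containing $z$, and let $\ell^{z}$ be the affine piece of $u$ active at $z$. For $z'\in A(z)$, the inequality $\ell^z(z')\le\ell^{z'}(z')$ gives

$$u(z)-\ell^{z'}(z)\le\langle z-z',M(z)-M(z')\rangle\le\tau(|z|+|z'|).$$

Exactness gives

$$e^{-g(z)}=\int e^{(\ell^{z'}(z)-u(z))/\tau}\,d\gamma(z').$$

Restricting this integral to $A(z)$ and applying Jensen's inequality, we obtain

$$g(z)\le\log\frac1{\gamma(A(z))}+|z|+\mathbb E\big[\,|Z|\ \big|\ Z\in A(z)\big].$$

The exponentials of the three terms have means at most $K$, $e^{\sqrt n+1/2}$ and $e^{\sqrt n+1/2}$. By Hölder's inequality,

$$\mathbb Ee^{(g-H)/3}\le1,\qquad H=\log K+2\sqrt n+1 .$$

Take $t=H+3\log(1/\tau)$. Using $V\le1$ and $x_+\le3e^{x/3}$,

$$\mathbb E[gV]\le t\,\mathbb EV+\mathbb E(g-t)_+\le t\tau\sqrt n+3\tau .$$

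Using $W\le2|Z|$ and $x_+^2\le18e^{x/3}$,

$$\mathbb E[gW]\le2\sqrt n\,(\mathbb Eg^2)^{1/2}\le2\sqrt n\,(H+5).$$

Since $H\le t\le Cn\log(e+1/\tau)$, substitution in (6) proves the upper bound.

### C.2. Two Interleaved Families of Modes

For the lower bound we need two families of separated modes whose cells share a large boundary. We will then crowd the data in one family and spread them out in the other. The first lemma is a version of Ledoux's (1994) comparison between noise sensitivity and perimeter.

**Lemma C.1.** *If $\psi>0$ and $\mathbb P(\mathbf 1_\Omega(Z)\ne\mathbf 1_\Omega(Z_\psi))\ge1/8$, then*

$$\gamma(\Omega^r\setminus\Omega)\ge\tfrac1{24}\min\{1,r/\psi\}\qquad(r>0).$$

*Proof.* Let $\epsilon=\gamma(\Omega^r\setminus\Omega)$ and $f=(1-\operatorname{dist}(\cdot,\Omega)/r)_+$. Then $\mathbb E|f-\mathbf 1_\Omega|\le\epsilon$ and $\mathbb E|\nabla f|\le\epsilon/r$. For each $t$, the vectors $Z_t$ and $\frac d{dt}Z_t$ are independent standard Gaussians. Integrating along the path gives $\mathbb E|f(Z_\psi)-f(Z)|\le\psi\epsilon/r$. Hence $1/8\le2\epsilon+\psi\epsilon/r$. ∎

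Fix $d\ge1$. Following the Gilbert–Varshamov argument, let $\mathcal C$ be a subgroup of $\{\pm1\}^d$ that is maximal among those with Hamming distances at least $d/4$. By maximality, every sign vector is at distance less than $d/4$ from $\mathcal C$. Hoeffding's inequality then gives $K:=|\mathcal C|\ge e^{d/8}$, so in particular $K\ge2$.

Write $\bar s=s/(2\sqrt d)$. The points $\bar s$, for $s\in\mathcal C$, have norm $1/2$. Together with the origin, they have mutual distances at least $1/2$. For $A\subset\mathcal C$, put $u_A(z)=\max_{s\in A}\langle z,\bar s\rangle$.

**Lemma C.2.** *There is a subgroup $A\subset\mathcal C$ of index two, with complement $B$, such that $\Delta=u_A-u_B$ has the following properties.*

*(a) Its distribution function $F$ is $8\sqrt d$-Lipschitz, and $F(0)=1/2$.*

*(b) If $\gamma(\Omega\,\triangle\,\{\Delta>0\})\le1/16$, then $\gamma(\Omega^r\setminus\Omega)\ge c\min\{1,r\sqrt d\}$ for all $r>0$.*

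*Proof.* Let $s(z)$ maximize $\langle z,s\rangle$ over $\mathcal C$. By symmetry, $s(Z)$ is uniform on $\mathcal C$. Choose $\psi\in(0,\pi/2]$ with $\tan^2(\psi/2)=1/\log_2K$. Then $\psi\le5/\sqrt d$, and hypercontractivity gives

$$\mathbb P\big(s(Z)=s(Z_\psi)\big)\le K^{1-2/(1+\cos\psi)}=K^{-\tan^2(\psi/2)}=\tfrac12 .$$

A uniformly random character $\chi:\mathcal C\to\{\pm1\}$ separates two distinct elements with probability $1/2$. Some character therefore satisfies

$$\mathbb P\big(\chi(s(Z))\ne\chi(s(Z_\psi))\big)\ge\tfrac14 .$$

This character is nontrivial; let $A$ be its kernel. Up to a null set, $\{\Delta>0\}=\{z:s(z)\in A\}$, so $F(0)=1/2$. Every $\Omega$ as in (b) satisfies the hypothesis of Lemma C.1, which proves (b).

Finally, assign height $0$ to $A$ and height $t$ to $B$. The event $|\Delta-t|\le r$ implies $\operatorname{gap}\le r$. By (5), with $\omega\le\sqrt d/2$ and $\delta=1/2$, its probability is at most $16r\sqrt d$. This proves (a). ∎

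### C.3. The Lower Bound

Write $\mathcal E=\sup_{\mathcal X}\mathcal P$. Theorem 3.1 already gives

$$\mathcal E\ge c\min\{1,\tau\sqrt m\}.\tag{7}$$

**Lemma C.3.** *Suppose that integers $d\ge1$ and $q\ge2$ satisfy*

$$2d\le n,\qquad (2q)^{2d}\le N,\qquad \tau dq^2\le2^{-14}.$$

*Then $\mathcal E\ge c\min\{1,\tau d^{3/2}\log q\}$.*

*Proof.* Put $Q=q^d$. The hypotheses give $d\le m$ and $\tau\sqrt d\le1$, so (7) implies $\mathcal E\ge c\tau\sqrt d$. We may therefore assume $Q\ge256$.

**Step 1: the dataset.** Let $\eta=2^{-10}/\sqrt d$. By a volume argument, the ball of radius $\eta$ in $\mathbb R^d$ contains a set $\mathcal Y$ of $Q$ points at mutual distances at least $\eta/q$. Write $N=KQb+N_0$ with $0\le N_0<KQ$. Since $N\ge(KQ)^2$, we have $N_0\le b$ and $p_0:=N_0/N\le1/256$.

In $\mathbb R^d\times\mathbb R^d\subset\mathbb R^n$, take

- $bQ$ copies of $(\bar s,0)$ for each $s\in A$;
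- $b$ copies of $(\bar s,y)$ for each $s\in B$ and $y\in\mathcal Y$;
- $N_0$ copies of the origin.

All these points lie in the unit ball. The first family has total mass $p=(1-p_0)/2$.

Sign changes by elements of $A$ in the first block preserve both the dataset and $\gamma$. By uniqueness, the exact heights are constant on their orbits. Normalize them to vanish on the first family, and write $z',z''$ for the two blocks. Then

$$u=\max\{u_A(z'),\ u_B(z')+v(z''),\ h_0\},\qquad v(z'')=\max_{y\in\mathcal Y}\big(\langle z'',y\rangle+h_y\big)$$

for some numbers $h_y$ and $h_0$. If $N_0=0$, we set $h_0=-\infty$.

**Step 2: most slices are good.** Define

$$\Omega(z'')=\big\{z':u_A(z')>\max\{u_B(z')+v(z''),\,h_0\}\big\}.$$

Exactness gives $\mathbb E\gamma(\Omega(Z''))=p$. The set $\Omega(z'')$ is contained in $\{\Delta>v(z'')\}$, and the difference lies in the corresponding slice of the origin's cell. Consequently $|\mathbb EF(v(Z''))-\frac12|\le p_0/2$.

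The function $F\circ v$ is $8\sqrt d\,\eta$-Lipschitz. The variance bound in Appendix A gives

$$\mathbb E\,\gamma\big(\Omega(Z'')\,\triangle\,\{\Delta>0\}\big)\le p_0+\mathbb E\big|F(v(Z''))-\tfrac12\big|\le\tfrac32p_0+8\sqrt d\,\eta\le\tfrac1{64}.$$

So Lemma C.2(b) applies to $\Omega(Z'')$ with probability at least $3/4$.

Next put

$$\Sigma(z'')=\sum_{y\in\mathcal Y}e^{(\langle z'',y\rangle+h_y-v(z''))/\tau}\in[1,Q].$$

Applying (5) to the point set $\mathcal Y$ gives $\mathbb E(1-1/\Sigma)\le2\tau\sqrt d\,q^2/\eta\le1/8$. Hence $\Sigma\le2$ with probability at least $3/4$. Call $z''$ *good* if both events occur. Good slices have probability at least $1/2$.

**Step 3: the first family gains mass.** The first block $M_\tau'$ of $M_\tau$ is an average of the modes $\bar s$ and $0$. Their weights are proportional to

$$bQ\,e^{\langle z',\bar s\rangle/\tau}\quad(s\in A),\qquad b\,\Sigma\,e^{(\langle z',\bar s\rangle+v)/\tau}\quad(s\in B),\qquad N_0e^{h_0/\tau}.$$

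Let $\widehat X$ be the mode of largest weight, and write $\bar A=\{\bar s:s\in A\}$. Since $\Sigma\le Q$ and $N_0\le b$, we have $\widehat X\in\bar A$ on $\Omega(z'')$ for every $z''$.

The function $u_A-\max\{u_B+v,h_0\}$ is $1$-Lipschitz in $z'$. For good $z''$, it follows that $\widehat X\in\bar A$ on all of $\Omega(z'')^r$, where $r=\tau\log(Q/2)$. By Lemma C.2(b),

$$\mathbb P(\widehat X\in\bar A)\ge p+c\epsilon,\qquad \epsilon=\min\{1,\tau\sqrt d\log Q\}.$$

**Step 4: the transport cost.** Let $p'_{\mathcal X}$ be the projection of $p_{\mathcal X}$ on the first block. Any coupling of $\widehat X$ with $p'_{\mathcal X}$ moves mass at least $c\epsilon$ over distance at least $1/2$.

On the other hand, the set of modes has diameter at most $1$. Applying (5) for each fixed $z''$ gives $\mathbb E|\widehat X-M_\tau'|^2\le4\tau\sqrt d$. Projection contracts $\mathcal W_2$, so the triangle inequality yields

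$$c\sqrt\epsilon\le\sqrt{\mathcal E}+2(\tau\sqrt d)^{1/2}\le C\sqrt{\mathcal E}.$$

This proves the lemma. ∎

It remains to choose $d$ and $q$. If $N<16$ or $\tau>2^{-84}$, the lower bound in (2) follows from (7). Otherwise take

$$d=\big\lfloor\min\{n/2,\ \log_{16}N,\ \tau^{-2/3}\}\big\rfloor,\qquad q=\big\lfloor\min\{N^{1/(4d)},\ \tau^{-1/12}\}\big\rfloor .$$

Then $d\ge1$, $q\ge2$, $(2q)^{2d}\le q^{4d}\le N$, and $\tau dq^2\le\tau^{1/6}\le2^{-14}$. So Lemma C.3 applies.

If $\tau^{-2/3}$ attains the minimum defining $d$, then $\tau d^{3/2}\ge c$ and $\mathcal E\ge c$. Otherwise $d\ge cm$, and

$$d\log q\ge c\min\{\log N,\ m\log(1/\tau)\}\ge c\Lambda .$$

In both cases, $\mathcal E\ge c\min\{1,\tau\sqrt m\,\Lambda\}$. ∎

## Appendix D. Proof of Theorem 3.4

Put $a=\sqrt{2\log N}$. For every unit vector $e$,

$$\mathbb E(\langle Z,e\rangle-a)_+\le\Phi'(a)\le1/N.\tag{8}$$

Define $\zeta_i=\pi_i/\pi_*=e^{(\ell_i-u)/\tau}$. Then $\pi_i\le\zeta_i\le1$ and $\sum_i\zeta_i=1/\pi_*$.

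**Lemma D.1.** *Suppose that the cell of $x_i$ has mass $1/N$, and that a unit vector $e$ satisfies $\langle e,x_i-x_j\rangle\ge\rho>\tau a$ for all $j\ne i$. Then*

$$N\,\mathbb E\zeta_i\le\frac{\rho+\tau}{\rho-\tau a}.$$

*Proof.* On the cell, $\zeta_i=1$. Almost everywhere off the cell, $\tau\partial_e\zeta_i=\langle e,x_i-M\rangle\zeta_i\ge\rho\zeta_i$. Integration by parts and (8) give

$$\rho\Big(\mathbb E\zeta_i-\frac1N\Big)\le\tau\,\mathbb E[\langle Z,e\rangle\zeta_i]\le\tau a\,\mathbb E\zeta_i+\frac\tau N .$$

Rearranging proves the claim. ∎

### D.1. Normalization

Gaussian and chi-square tail bounds, with a union bound, show that with probability tending to one

$$|\langle\xi_k,y_i\rangle|+|\langle\xi_k,\xi_i\rangle-n\delta_{ik}|\le C\sqrt{n\log N}\qquad\text{for all }i,k.$$

Fix such a realization of the noise. Divide the points, heights and $\tau$ by $\sigma\sqrt n$, so that now $\tau=\theta/a$. With $e_k=\xi_k/|\xi_k|$, we have, uniformly in the indices,

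$$|\langle e_k,x_i\rangle-\delta_{ik}|\le\epsilon=o(1),\qquad \langle x_i,x_j\rangle=\frac{\alpha^2}{\sigma^2}\frac{\langle y_i,y_j\rangle}n+\delta_{ij}+o(1).\tag{9}$$

In particular, the points are distinct and lie in a ball of radius $R=1/\sigma+o(1)$. Squared errors must be multiplied by $\sigma^2n$ to restore the original units.

### D.2. Below the Threshold

Apply Lemma D.1 with $e=e_i$ and $\rho=1-2\epsilon$. This gives $N\mathbb E\zeta_i\le(1+o(1))/(1-\theta)$ uniformly in $i$, and the first two claims of (i) follow.

For the third claim, let $U=V/\pi_*$. Since $\pi_*\ge1/N$, this is a bounded Lipschitz function. Keeping only the term of largest weight in $V$ shows that

$$|M-M_\tau|^2\le U .$$

Write $Y=\sum_k\pi_k^2\le\pi_*$ and $\mathcal D=\tau\sum_k\pi_k\partial_{e_k}$. Since $\tau\partial_{e_k}\log\pi_i=\langle e_k,x_i-M_\tau\rangle$, estimate (9) gives

$$\big|\tau\partial_{e_k}\log\pi_i-(\delta_{ik}-\pi_k)\big|\le2\epsilon,\qquad \big|\mathcal D\log\pi_i-(\pi_i-Y)\big|\le2\epsilon .$$

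The function $V$ is a combination of the products $\pi_i\pi_j$ with constant nonnegative coefficients. Therefore, almost everywhere,

$$\mathcal DV\ge-(2Y+4\epsilon)V,\qquad \mathcal D\log\pi_*\le\pi_*-Y+2\epsilon,\qquad \tau\sum_k\partial_{e_k}\pi_k\ge1-Y-2\epsilon .$$

Combining these three inequalities,

$$\tau\sum_k\partial_{e_k}(\pi_kU)\ge(1-2Y-\pi_*-8\epsilon)\,U\ge(1-8\epsilon)U-3V .$$

Now integrate by parts. Since $\pi_kU\le V\le R^2$, inequality (8) gives

$$(1-8\epsilon)\mathbb EU-3\,\mathbb EV\le\tau\sum_k\mathbb E[\langle Z,e_k\rangle\pi_kU]\le\theta\,\mathbb EU+\tau R^2 .$$

By (4), $\mathbb EV\le\theta R$. Hence

$$\mathbb E|M-M_\tau|^2\le\mathbb EU\le\frac{3\theta R+\tau R^2}{1-\theta-8\epsilon}=\frac{3\theta/\sigma+o(1)}{1-\theta}.$$

Restoring the units proves (i).

### D.3. Above the Threshold

Under the hypothesis of (ii), estimate (9) gives $\langle x_i,x_j\rangle=o(1)$ for $i\ne j$. It also gives $|x_i|=1+o(1)$ on $\mathcal S$ and $|x_i|=1/\sigma+o(1)$ off $\mathcal S$.

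**Step 1: the heights on $\mathcal S$.** Shift the heights so that $\mathbb Eu=0$. By concentration,

$$\mathbb P(|u|>\sqrt a)\le2e^{-a/(2R^2)}=o(1/\log N).$$

The cells overlap only in null sets and each has mass $1/N$. Hence only $o(N/\log N)$ of them have more than half their mass in this event. There is thus a set $\mathcal S'\subset\mathcal S$ with $|\mathcal S'|\ge|\mathcal S|/2$ such that

$$\mathbb P(\ell_i\ge-\sqrt a)\ge\frac1{2N}\qquad(i\in\mathcal S').$$

The bound $1-\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$ now gives

$$h_i\ge-a|x_i|-\sqrt a=-(1+o(1))a\qquad(i\in\mathcal S').$$

**Step 2: the total weight of $\mathcal S$.** Let $J$ count the indices $i\in\mathcal S'$ with $\langle Z,x_i\rangle\ge a/\theta$. Then

$$\mathbb EJ=N^{1-\theta^{-2}+o(1)}\to\infty .$$

Two distinct indices are both counted with probability at most

$$\mathbb P\big(\langle Z,x_i+x_j\rangle\ge2a/\theta\big)\le N^{-2\theta^{-2}+o(1)} .$$

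Thus $\mathbb EJ^2\le N^{o(1)}(\mathbb EJ)^2$. By the Paley–Zygmund inequality, $J\ge\mathbb EJ/2$ with probability at least $N^{-o(1)}=e^{-o(a^2)}$. On this event,

$$\Psi:=\tau\log\sum_{i\in\mathcal S}e^{\ell_i/\tau}\ \ge\ \tau\log J+\frac a\theta-(1+o(1))a\ \ge\ \Big(\frac{(\theta-1)^2}{2\theta}-o(1)\Big)a .$$

The function $\Psi$ is $(1+o(1))$-Lipschitz. By concentration, $\mathbb E\Psi$ satisfies the same lower bound with a different $o(1)$, and so does $\Psi$ with probability tending to one. Since also $|u|\le\sqrt a$ with probability tending to one, we obtain

$$\frac1{\pi_*}\ge\sum_{i\in\mathcal S}\zeta_i=e^{(\Psi-u)/\tau}\ge N^{(1-1/\theta)^2-o(1)}$$

with probability tending to one. In particular, $\mathbb E\pi_*\to0$.

**Step 3: collapse.** Near-orthogonality gives $|M_\tau|^2\le R^2\pi_*+o(1)$, so $\mathbb E|M_\tau|^2\to0$. Meanwhile,

$$\mathcal W_2^2(\delta_0,p_{\mathcal X})=\frac1N\sum_i|x_i|^2\to\frac1{\sigma^2}.$$

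The triangle inequality gives $\mathcal P\to1/\sigma^2$, which is $\mathcal P/n\to1$ in the original units.

Finally, suppose $\theta<1/\sigma$. For $i\notin\mathcal S$, apply Lemma D.1 with $e=x_i/|x_i|$ and $\rho=1/\sigma-o(1)$. It shows that $\mathbb E\sum_{i\notin\mathcal S}\zeta_i$ stays bounded. Therefore

$$\sum_{i\notin\mathcal S}\pi_i=\pi_*\sum_{i\notin\mathcal S}\zeta_i\to0$$

in probability. The left side is at most $1$, so it also tends to zero in expectation. This proves (ii). ∎
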